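\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{hypothesis}{Hypothesis}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bX}{\mathbf{X}}

\title{The Minimax Ensemble Size of Regression Forests under Covariate Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Forests are observed to withstand covariate shift better than single trees, but existing theory leaves open whether a well-trained tree could close the gap. We determine, up to logarithmic factors, the smallest worst-case risk that an average of $M$ axis-aligned trees predicting leaf means can attain, over all ways of choosing the trees. For $\beta$-H\"older regression in dimension $d$, with $\beta\le1$ and integrated transfer exponent $\gamma\ge d$, it is
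\[n^{-\frac{2\beta}{2\beta+\gamma}}+\frac1M\,n^{-\frac{2\beta+d}{2\beta+d\gamma}}.\]
One tree is minimax-optimal when $\frac1{2\beta}+\frac1d+\frac1\gamma>1$. When this sum is less than $1$, every such forest, including Breiman's, needs polynomially many trees, even if it is told the target distribution and the regression function. In contrast, the median of three random trees is minimax-optimal for all values of the parameters.
\end{abstract}

\section{Introduction}

Under covariate shift, a model is trained on features from a source distribution $\nu$ and evaluated on features from a target distribution $\mu$, with the regression function unchanged. The severity of the shift can be measured by the integrated transfer exponent $\gamma$, which replaces the dimension in the minimax rate \cite{KM,PMW,GK}. Experiments indicate that random forests degrade less under covariate shift than single learners do \cite{BA}.

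Clemens-Sewall and O'Reilly \cite{CO} recently proposed a theoretical explanation. They study estimators that pool $M$ random partitions drawn independently of the data. In a one-dimensional example with source density proportional to $x^\alpha$, their variance discrepancy is infinite for $M\le\alpha$, whereas $M\ge\alpha+2$ Mondrian partitions give the rate $n^{-2\beta/(2\beta+\alpha)}$. They suggest that more severe shifts call for larger ensembles.

In that example, a single partition fails because it ignores the data and can create nearly empty cells. The trees used in practice are fitted to the data. This raises a more basic question: \emph{does covariate shift make ensembles necessary however the trees are trained, and if so, how large must they be?}

We answer this question for averages of axis-aligned trees that predict leaf means (Theorem~\ref{tm:main}). The class includes CART \cite{CART}, Breiman's forests \cite{Breiman}, Extra-Trees \cite{GEW}, and trees found by exhaustive search. The answer depends on the inequality
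\begin{equation}\label{ln:criterion}
\frac1{2\beta}+\frac1d+\frac1\gamma<1 .
\end{equation}
If the sum exceeds $1$, as it always does for $d\le2$, we construct a single tree that attains the minimax rate. If \eqref{ln:criterion} holds, every single tree is polynomially suboptimal, the necessary number of trees is a power of $n$, and we identify that power. The gap is caused by the shift, since one tree is minimax-optimal for these smoothness classes when $\nu=\mu$ \cite{GKKW,MGS}.

The obstruction is geometric. When the target lies slightly off the bulk of the source, every possible first cut may separate some target points from the only data that are informative about them. Each tree then makes a large error on a small set, and averaging reduces the squared cost of these errors by at most a factor of $M$. A median discards rare errors, and we show that the median of three trees is always minimax-optimal (Theorem~\ref{tm:rates}).

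\subsection{Notation}

The norm $\|\cdot\|$ is the $\ell_\infty$ norm, $B(x,r)$ is its closed ball, and $e_1,\dots,e_d$ is the standard basis. A \emph{box} is a product of intervals. The training features are $\bX=(X_1,\dots,X_n)$, and $N(A)$ is the number of them in the set $A$. We write $a\lesssim b$ if $a\le cb$ for a constant $c$ depending only on $d$, $\beta$, $\gamma$, and the constant $c_\gamma$ of Hypothesis~\ref{as:shift}. Such constants never depend on $n$ or $M$, and neither does the meaning of ``sufficiently large $n$.''

\subsection{Related Work on Trees and Ensembles}

Optimal or near-optimal rates under covariate shift are known for nearest neighbors \cite{KM,Z} and for the top-hat kernel \cite{PMW}. The dyadic classification trees of Galbraith and Kpotufe \cite{GK} average over an envelope around each cell, so they do not predict leaf means. Our lower bound shows that in regression, no choice of cuts can in general replace such sharing of data between leaves.

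Without shift, particular purely random forests improve on their trees when the smoothness exceeds $1$ \cite{AG,MGS}, and forests can repair the poor pointwise behavior of CART \cite{CKT}. Tan, Agarwal, and Yu \cite{TAY} prove lower bounds for all honest, axis-aligned, leaf-averaging trees on additive models. Our class of trees is modeled on theirs, but we do not require honesty and we track the ensemble size. We know of no earlier lower bound on ensemble size under covariate shift that holds for every splitting rule.

\subsection{Related Work on Axis-Aligned Cuts}

Our geometric arguments draw on explainable clustering, which asks how well a decision tree can assign points to nearby centers. Dasgupta, Frost, Moshkovitz, and Rashtchian \cite{DFMR} obtain lower bounds from configurations in which every cut separates some points from their centers. Charikar and Hu \cite{CH} show that the price for $k$-means in dimension $d$ is $k^{1-2/d}$, up to logarithms. From these works we borrow the first-cut argument, the use of well-separated points with finely spaced projections, and the idea of excluding harmful thresholds by a volume estimate.

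Regression requires more in both directions. A tree that sees the labels can attach a stranded point to distant data with a convenient mean, and different trees can cancel each other's errors. Our lower bound must rule out both. Our upper bound must keep many training points near every possible test point, at all scales simultaneously, without seeing the target. Target-oblivious random cuts appear in \cite{GJPS}, and in nearest neighbor search in \cite{DS}, but those guarantees do not give the dimension-dependent tail bound of Lemma~\ref{lm:escape}.

\subsection{Organization}

Section~\ref{sc:main} defines the class of forests and states the main theorem. Section~\ref{sc:trees} constructs a random tree and bounds the pointwise risk of its ensembles, and Section~\ref{sc:rates} gives their convergence rates. Section~\ref{sc:example} exhibits a covariate shift on which every small forest fails. Three longer proofs follow the conclusion.

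\section{The Minimax Risk of Forests}\label{sc:main}

The training data $\{(X_i,Y_i)\}_{i=1}^n$ are i.i.d., with $X_i\sim\nu$ and $Y_i=f^*(X_i)+\xi_i$. The risk of an estimator $\hat f$ is $\E[(\hat f(X)-f^*(X))^2]$, where $X\sim\mu$ is independent of everything else.

\begin{hypothesis}[Severity of the Shift]\label{as:shift}
The probability measures $\nu$ and $\mu$ are supported in $[0,1]^d$ and have integrated transfer exponent $\gamma>0$ with constant $c_\gamma\ge1$. That is,
\[\E_{X\sim\mu}\left[\frac1{\nu(B(X,r))}\right]\le c_\gamma r^{-\gamma}\qquad\text{for all }r\in(0,1].\]
\end{hypothesis}

\begin{hypothesis}[Smoothness]\label{as:smooth}
We have $\beta\in(0,1]$, $\|f^*\|_\infty\le1$, and $|f^*(x)-f^*(x')|\le\|x-x'\|^\beta$ on $[0,1]^d$.
\end{hypothesis}

\begin{hypothesis}[Noise]\label{as:noise}
Almost surely, $\E[\xi_i\mid X_i]=0$ and $\E[\xi_i^2\mid X_i]\le1$.
\end{hypothesis}

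Let $\mathcal C$ be the class of problems that satisfy these hypotheses. Rescaling the labels shows that other H\"older constants and noise levels affect only the constants in our results.

A \emph{tree} is a finite partition of $[0,1]^d$ obtained by recursively dividing cells into their intersections with $\{z_\ell\le\theta\}$ and $\{z_\ell>\theta\}$. Its cells are called leaves.

\begin{definition}\label{df:forest}
An \emph{$M$-tree forest} is an estimator
\[\hat f(x)=\sum_{m=1}^M\alpha_mT_m(x),\qquad T_m(x)=\frac{\sum_{i=1}^nw_{m,i}Y_i\one_{X_i\in Z_x^m}}{\sum_{i=1}^nw_{m,i}\one_{X_i\in Z_x^m}},\]
where $Z_x^m$ is the leaf of the $m$th tree containing $x$, and $0/0=0$. The \emph{resampling weights} $w_{m,i}\ge0$ are independent of the data, and for each $m$ they satisfy $\sum_iw_{m,i}=n$ and $\Prob[\max_iw_{m,i}>\sqrt n]\le n^{-2}$. The $M$ trees and the probability vector $(\alpha_m)$ may be arbitrary measurable functions of the data, the resampling weights, and further randomness.
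\end{definition}

The weights may be all ones, bootstrap counts (for large $n$), or rescaled indicators of a subsample of size at least $\sqrt n$. The last case includes honest forests. The trees may use the labels and may be optimized jointly. Some restriction on the leaf values is unavoidable, since a tree with arbitrary leaf values can imitate any estimator.

Let $\mathcal R(n,M)$ be the infimum, over all $M$-tree forests, of the supremum of the risk over $\mathcal C$. Define
\[\kappa_\infty=\frac{2\beta}{2\beta+\gamma},\qquad\kappa_1=\frac{2\beta+d}{2\beta+d\gamma}.\]
Clearing denominators shows that $\kappa_1-\kappa_\infty$ has the sign of $\frac1{2\beta}+\frac1d+\frac1\gamma-1$. As in the convergence rates of \cite{CO}, we consider $\gamma\ge d$.

\begin{theorem}\label{tm:main}
Let $d\ge1$, $\beta\in(0,1]$, and $\gamma\ge d$. For all sufficiently large $n$ and all $M\ge1$,
\[n^{-\kappa_\infty}+\frac{n^{-\kappa_1}}{M\log^2n}\;\lesssim\;\mathcal R(n,M)\;\lesssim\;n^{-\kappa_\infty}+\frac{n^{-\kappa_1}\log^5n}{M}.\]
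The same bounds hold if the noise is restricted to be standard Gaussian and all resampling weights equal $1$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{tm:rates}, whose forest uses unit weights.

The first term of the lower bound holds for every estimator (compare \cite{PMW}). Let $h=n^{-1/(2\beta+\gamma)}$, let $\mu$ be the point mass at $0$, and let $\nu$ put mass $h^\gamma$ at $0$ and the remaining mass at $he_1$. Then $\nu(B(0,r))\ge r^\gamma$ for $r\le1$. With standard Gaussian noise, the regression functions $0$ and $(h-\|x\|)_+^\beta$ give sample laws at Kullback--Leibler divergence $nh^{\gamma+2\beta}/2=1/2$. They differ by $h^\beta$ at the origin, so Le Cam's two-point bound \cite[Theorem 2.2]{Tsybakov} gives risk $\gtrsim h^{2\beta}=n^{-\kappa_\infty}$.

The second term can exceed the first only if \eqref{ln:criterion} holds and $M\le n^{\kappa_\infty-\kappa_1}$. This case is Theorem~\ref{tm:lower}.
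\end{proof}

\begin{corollary}\label{cr:size}
Let $\gamma\ge d$ and $\Sigma=\frac1{2\beta}+\frac1d+\frac1\gamma$.
\begin{enumerate}
\item If $\Sigma>1$, one tree attains the minimax rate $n^{-\kappa_\infty}$.
\item If $\Sigma=1$, then $\lceil\log^5n\rceil$ trees attain it.
\item If $\Sigma<1$, the best single tree has worst-case risk $n^{-\kappa_1+o(1)}$, and the number of trees necessary and sufficient for the minimax rate is $n^{\kappa_\infty-\kappa_1}$, up to logarithmic factors.
\end{enumerate}
\end{corollary}

\begin{remark}
For Lipschitz regression, the third case occurs when $d=3$ and $\gamma>6$, when $d=4$ and $\gamma>4$, and for all $\gamma\ge d\ge5$. In terms of the minimax risk $\epsilon=n^{-\kappa_\infty}$, the required ensemble size is $\epsilon^{-(1-\kappa_1/\kappa_\infty)}$. The ratio $\kappa_1/\kappa_\infty$ decreases in $\gamma$ to $\frac1{2\beta}+\frac1d$. At a fixed accuracy, more severe shifts therefore do require larger forests. For $\beta=1$ and large $d$, the ratio is close to $\frac12$, so the best tree needs nearly $n^2$ samples to match a forest trained on $n$.
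\end{remark}

\section{Risk Bounds for Stabilized Random Trees}\label{sc:trees}

The tree constructed here uses only $\bX$ and $\beta$. It does not use $\gamma$, $\mu$, or the labels. We first grow an infinite hierarchy of boxes and then prune it. For $j\ge0$, set
\[s_j=2^{-j},\qquad k_j=s_j^{-2\beta}.\]
An average of $k_j$ labels from within distance $s_j$ of a test point has mean squared error $\lesssim s_j^{2\beta}$.

\subsection{Scaffolds and Pruning}

A \emph{scaffold} is an infinite binary hierarchy of boxes, called nodes, with root $[0,1]^d$. Each node is cut across a longest side, with ties broken by coordinate index, at a threshold in the middle third of that side. A node $A$ has \emph{level} $j$ if $s_j/2<\diam(A)\le s_j$.

By induction, every side of $A$ has length at least $\diam(A)/3$. Any $d$ consecutive cuts multiply the diameter by at most $2/3$. Consequently,
\begin{equation}\label{ln:levels}
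\text{a path has at most $2d$ nodes of each level, and a cut raises the level by at most $2$.}
\end{equation}
A node $A$ of level $j$ is \emph{full} if $N(A)\ge k_j$, and \emph{sparse} otherwise. The root is full, ancestors of full nodes are full, and there are finitely many full nodes. Let $J(x)$ be the level of the first sparse node containing $x$.

The \emph{pruned tree} routes points through the full nodes. At a node with two full children, it applies the node's cut. At a node with exactly one full child, it omits the cut and sends all points to that child. A full node with no full child becomes a leaf. The cuts that remain form a tree in the sense of Section~\ref{sc:main}. Let $T(x)$ be the unweighted mean label in the leaf containing $x$.

\begin{lemma}\label{lm:leaf}
Adopt Hypotheses~\ref{as:smooth} and~\ref{as:noise}. If the scaffold is independent of the labels given $\bX$, then for every $x\in[0,1]^d$,
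\[\E\left[(T(x)-f^*(x))^2\mid\bX,\text{scaffold}\right]\lesssim s_{J(x)}^{2\beta}.\]
\end{lemma}

\begin{proof}
Let $Z$ be the leaf containing $x$, and let $A_0\supset\dots\supset A_r$ be the path of full nodes that leads to it. Then $A_r\subseteq Z$. Any other point of $Z$ lies in a sparse sibling of one of $A_1,\dots,A_r$, because a point in a full sibling would have been routed away.

Let $A_e$ be the last node of this path that contains $x$, and let $i$ be its level. The child of $A_e$ containing $x$ is sparse, so $J(x)\le i+2$. Also $N(Z)\ge N(A_r)\ge k_i$, so the conditional variance is at most $s_i^{2\beta}$.

Training points in $Z\cap A_e$ are within $s_i$ of $x$. The other training points in $Z$ lie in sparse children of $A_0,\dots,A_{e-1}$. If such an ancestor has level $i'$, its sparse child holds fewer than $k_{i'+2}\le16k_{i'}$ points, all within $s_{i'}$ of $x$. By \eqref{ln:levels}, the absolute bias is at most
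\[s_i^\beta+\frac{32d}{k_i}\sum_{i'\le i}k_{i'}s_{i'}^\beta=s_i^\beta+32d\,s_i^{2\beta}\sum_{i'\le i}s_{i'}^{-\beta}\lesssim s_i^\beta.\qedhere\]
\end{proof}

\subsection{Choosing the Thresholds}

We want to avoid sparse nodes that have many training points just outside their faces. For a constant $c_0=c_0(d)\in(0,1]$, define
\[\varepsilon_g=c_0\,2^{-(d-1)g}(1+g)^{-4},\qquad g\ge0.\]
Let $A$ be a node whose strict ancestors all have level at most $j$. It is the intersection of $[0,1]^d$ with one half-space for each strict ancestor. Its \emph{dilation} $A^{(j)}$ is obtained by moving the boundary of each of these half-spaces outward by $\varepsilon_{j-i}s_j$, where $i$ is the level of the ancestor. Thus $A^{(j)}$ is a box that contains $A$ and lies within distance $s_j$ of it.

The harm done by a cut may appear only after later cuts in other coordinates. We anticipate those cuts by integrating over small boxes.

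\begin{definition}\label{df:fragility}
A \emph{$j$-test box} is a set $R=\prod_{\ell=1}^d(y_\ell,y'_\ell]$ with $0<y'_\ell-y_\ell\le5s_j$ for all $\ell$. We give the space of $j$-test boxes the measure $s_j^{-2d}\,dy\,dy'$. The box $R$ is \emph{fragile} for $A$ if
\[N(R\cap A)<k_j\le N(R\cap A^{(j)}).\]
The \emph{fragility} $\Phi_j(A)$ is the measure of the set of $j$-test boxes that are fragile for $A$.
\end{definition}

\begin{definition}\label{df:admissible}
At a node $A$ of level $i$, a threshold in the middle third is \emph{admissible} if, for every $j\ge i$ and with $g=j-i$, both children $A'$ satisfy
\begin{equation}\label{ln:admissible}
\Phi_j(A')\le\left(1+240(1+g)^22^{-g}\right)\Phi_j(A)+48\cdot40^dc_0(1+g)^{-2}.
\end{equation}
\end{definition}

Only $O(\log n)$ of these conditions are nontrivial, because $\Phi_j=0$ when $k_j>n$.

\begin{lemma}\label{lm:stability}
There is a choice of $c_0(d)$ such that the following hold for every $\bX$.
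\begin{enumerate}
\item At every node, the admissible thresholds occupy at least half of the middle third.
\item If all thresholds are admissible, every sparse node $A$ of level $j$ satisfies $N(A^{(j)})<k_j$.
\end{enumerate}
\end{lemma}

The proof is in Section~\ref{sc:proof_stability}. The \emph{stabilized tree} is the pruned tree of the random scaffold that draws each threshold uniformly from the admissible ones. The \emph{plain tree} draws it uniformly from the whole middle third. In either case, a threshold at level $i$ has density at most $12/s_i$, conditionally on $\bX$ and the earlier cuts.

\subsection{Pointwise Risk Bound}

Let $\rho_j(x)$ be the smallest $r$ with $N(B(x,r))\ge k_j$, or $\infty$ if there is none. Define
\[V_j(x)=1\wedge\frac{\rho_j(x)}{s_j},\qquad\Psi_j(x)=V_j(x)\sum_{g=0}^j2^{-g}\one_{V_j(x)\ge\varepsilon_g}.\]

\begin{lemma}\label{lm:escape}
For the stabilized tree, $\Prob[J(x)=j\mid\bX]\le48d\,\Psi_j(x)$. For both the stabilized and the plain tree, $\Prob[J(x)=j\mid\bX]\le96d\,V_j(x)$.
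\end{lemma}

\begin{proof}
Both bounds are trivial if $V_j(x)=1$, so assume $\rho_j(x)<s_j$. If $J(x)=j$, then $x$ lies in a sparse node $A$ of level $j$. For the stabilized tree, Lemma~\ref{lm:stability} implies that some training point in $B(x,\rho_j(x))$ lies outside $A^{(j)}$. Hence an ancestor of some level $i\le j$ was cut in a coordinate $\ell$ at a threshold $\theta$ with
\[|x_\ell-\theta|+\varepsilon_{j-i}s_j\le\rho_j(x).\]
This requires $V_j(x)\ge\varepsilon_{j-i}$. The path of $x$ has at most $2d$ cuts of level $i$, and each passes within $\rho_j(x)$ of $x$ with conditional probability at most $24\rho_j(x)/s_i=24\cdot2^{-(j-i)}V_j(x)$. Summing over $i$ gives the first bound. For the second, use the same argument with $A$ in place of $A^{(j)}$, which removes the indicators.
\end{proof}

For $d\ge2$ and up to logarithms, $\Psi_j$ is at most $V_j^{d/(d-1)}$, and it vanishes when $\rho_j\ll s_j^d$. The first property produces the criterion \eqref{ln:criterion}, and the second produces the exponent $\kappa_1$.

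Let $T_1,T_2,\dots$ be the predictions of stabilized trees drawn independently given $\bX$. Define
\[\hat f_M=\frac1M\sum_{m=1}^MT_m,\qquad\hat f_{\mathrm{med}}=\operatorname{median}(T_1,T_2,T_3).\]
Median aggregation goes back at least to \cite{Buhlmann}.

\begin{theorem}\label{tm:pointwise}
Adopt Hypotheses~\ref{as:smooth} and~\ref{as:noise}. For every $x\in[0,1]^d$,
\begin{align*}
\E[(\hat f_M(x)-f^*(x))^2\mid\bX]&\lesssim\Big(\sum_{j\ge0}s_j^\beta V_j(x)\Big)^2+\frac1M\sum_{j\ge0}s_j^{2\beta}\Psi_j(x),\\
\E[(\hat f_{\mathrm{med}}(x)-f^*(x))^2\mid\bX]&\lesssim\Big(\sum_{j\ge0}s_j^\beta V_j(x)\Big)^2.
\end{align*}
The second bound also holds for the median of three plain trees.
\end{theorem}

\begin{proof}
Let $D_m=T_m(x)-f^*(x)$, and let $J_m$ be the value of $J(x)$ in scaffold $m$. Lemma~\ref{lm:leaf} and the Cauchy--Schwarz inequality give
\[\E\left[|D_mD_{m'}|\mid\bX,\text{scaffolds}\right]\lesssim s_{J_m}^\beta s_{J_{m'}}^\beta.\]
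Now integrate over the scaffolds using Lemma~\ref{lm:escape}. For $m=m'$, the result is $\lesssim\sum_js_j^{2\beta}\Psi_j(x)$. For $m\ne m'$, independence makes it $\lesssim(\sum_js_j^\beta V_j(x))^2$. Expanding the square of the average proves the first bound.

At least two of $D_1,D_2,D_3$ are as large in absolute value as their median. The squared median is therefore at most $|D_1D_2|+|D_1D_3|+|D_2D_3|$, which involves only terms with $m\ne m'$.
\end{proof}

\section{Convergence Rates for Means and Medians of Trees}\label{sc:rates}

Integrating Theorem~\ref{tm:pointwise} over the features and the test point gives rates for every $\gamma>0$.

\begin{theorem}\label{tm:rates}
Adopt Hypotheses~\ref{as:shift} to~\ref{as:noise}. For $n\ge2$ and $M\ge1$,
\[\E[(\hat f_M(X)-f^*(X))^2]\lesssim n^{-\kappa_\infty}+\frac{n^{-\kappa_1}\log^5n}M,\qquad\E[(\hat f_{\mathrm{med}}(X)-f^*(X))^2]\lesssim n^{-\kappa_\infty}.\]
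The second bound also holds for the median of three plain trees.
\end{theorem}

The proof is in Section~\ref{sc:proof_rates}. Both estimators adapt to $\gamma$ without any target data, and neither pays a logarithmic factor in the minimax term.

\begin{remark}
The number three cannot be reduced when \eqref{ln:criterion} holds and $\gamma\ge d$, because the usual median of two predictions is their mean. Plain trees have depth $O(\log n)$, so the median estimator can be trained in $O(n\log n)$ operations for fixed $d$ and $\beta$.
\end{remark}

\section{Lower Bound on an Example Covariate Shift}\label{sc:example}

Assume \eqref{ln:criterion} and $\gamma\ge d$. Then $d\ge3$ and $\kappa_1<\kappa_\infty\le2/5$. Let $K=\lceil20\log n\rceil$. For a positive integer $q$, put
\[Q=q^d,\qquad s=\frac1{120q},\qquad\delta=\frac K{12Q},\qquad b=(s/2)^\beta.\]
Choose the smallest $q$ with $n\delta^\gamma b^2\le1/4$, so that $q\asymp(nK^\gamma)^{1/(2\beta+d\gamma)}$. Note that $\gamma\kappa_1\le1+2\beta/d<2$. For large $n$ we therefore have
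\begin{equation}\label{ln:parameters}
\tfrac18\le n\delta^\gamma b^2\le\tfrac14,\qquad Q/b^2\lesssim n^{\kappa_1}\log^2n,\qquad Q/b^2\le n^{2/5},\qquad\delta<s/2.
\end{equation}

For $u\in\{0,\dots,q-1\}^d$, define the \emph{anchor} $a_u$ and the \emph{probe} $x_u$ by
\[(a_u)_\ell=\frac12+\frac1{12}\sum_{i=0}^{d-1}u_{\ell+i}\,q^{-1-i},\qquad x_u=a_u+\delta\,(1,\dots,1),\]
where the subscripts of $u$ are read modulo $d$. In every coordinate, the anchors take each of the values $\frac12+\frac t{12Q}$, for integers $0\le t<Q$, exactly once. The leading digit dominates in a coordinate $\ell$ that maximizes $|u_\ell-u'_\ell|$, so for $q\ge3$,
\begin{equation}\label{ln:separation}
5s\,\|u-u'\|\le\|a_u-a_{u'}\|\le\frac{\|u-u'\|}{6q}.
\end{equation}

Each $v\in\{a_u,x_u\}$ has $2d$ \emph{guards}, located at $v\pm se_\ell$. The anchor, the probe, and their $4d$ guards are the \emph{sites} of \emph{cluster} $u$. They are distinct and lie within $2s$ of $a_u$. By \eqref{ln:separation}, sites of different clusters are at least $s$ apart.

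\begin{hypothesis}[Guarded Clusters]\label{as:example}
The target $\mu$ is uniform on the probes. The source $\nu$ gives mass $\delta^\gamma$ to each probe, and it gives equal mass $\omega$ to each of the remaining $(4d+1)Q$ sites. The regression function is
\[f^*(z)=\left(s/2-\operatorname{dist}(z,\{a_u,x_u\}_u)\right)_+^\beta,\]
which equals $b$ at anchors and probes and $0$ at guards. The labels follow one of two models.
\begin{enumerate}
\item[(I)] At a probe, $Y=1/b$ with probability $b^2$ and $Y=0$ otherwise. At all other sites, $Y=f^*(X)$.
\item[(II)] The noise is standard Gaussian and independent of the features.
\end{enumerate}
\end{hypothesis}

\begin{lemma}\label{lm:membership}
For sufficiently large $n$, both problems in Hypothesis~\ref{as:example} belong to $\mathcal C$.
\end{lemma}

\begin{proof}
Hypotheses~\ref{as:smooth} and~\ref{as:noise} are immediate. By \eqref{ln:parameters}, $Q\delta^\gamma\to0$, so $\omega\ge1/((8d+2)Q)$. We check that $\nu(B(x_u,r))\ge r^\gamma$ for all $r\le1$. For $r\le\delta$, the probe itself supplies this mass. For $r\ge1/3$, the ball contains every site.

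For $\delta<r<1/3$, the ball contains all anchors $a_{u'}$ with $\|u-u'\|\le6q(r-\delta)$. We have $\lfloor6q(r-\delta)\rfloor+1\ge3qr$: this is clear for $r\ge2\delta$, and otherwise $3qr\le1$. Since $3qr\le q$, there are at least $(3qr)^d$ such anchors. Their total mass is at least $3^dr^d/(8d+2)\ge r^d\ge r^\gamma$.
\end{proof}

A probe receives too few samples to distinguish $b$ from $0$, so it relies on its anchor. The guards prevent it from relying on any other anchor, and they force all large errors at the relevant probes to have the same sign.

\begin{theorem}\label{tm:lower}
Assume \eqref{ln:criterion} and $\gamma\ge d$, and adopt Hypothesis~\ref{as:example}. Let $n$ be sufficiently large and $M\le n^{\kappa_\infty-\kappa_1}$. Under model (I), every $M$-tree forest satisfies
\[\E[(\hat f(X)-f^*(X))^2]\gtrsim\frac{n^{-\kappa_1}}{M\log^2n}.\]
Under model (II), the same holds for every $M$-tree forest with unit resampling weights.
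\end{theorem}

The proof is in Section~\ref{sc:proof_lower}. Each statement concerns one fixed problem for each $n$, so it holds even when the trees are chosen with full knowledge of $\nu$, $\mu$, and $f^*$.

\begin{remark}
The proof bounds the mean label in every node that contains the relevant probe. Theorem~\ref{tm:lower} therefore persists if each tree predicts any convex combination of the node means along the path to $x$. This covers hierarchical shrinkage \cite{ATRSY} and the rule that an empty leaf inherits its parent's mean.
\end{remark}

\section{Conclusion}

We have determined the best worst-case risk of an $M$-tree forest under covariate shift, up to logarithmic factors in the term that depends on $M$. In one and two dimensions, a single tree fitted to the features attains the minimax rate. When $\frac1{2\beta}+\frac1d+\frac1\gamma<1$, the advantage of ensembles studied in \cite{CO} holds against every way of training a tree. In that regime an average needs polynomially many trees, while a median needs three.

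The lower bound has limits. Its hard problems are finitely supported and vary with $n$. It concerns axis-aligned cuts and mixing weights that do not depend on the test point, so it does not cover oblique trees or the pooled kernel estimators of \cite{CO} with $M\ge2$. The optimal size of a forest of learned oblique trees remains open, as do the exact logarithmic factors in Theorem~\ref{tm:main}.

\section{Proof of Lemma~\ref{lm:stability}}\label{sc:proof_stability}

\begin{proof}
Fix a node $A$ of level $i$ that is to be cut in coordinate $\ell$. Fix $j\ge i$, and write $g=j-i$ and $\Delta=\varepsilon_gs_j$. Draw $\theta$ uniformly from the middle third, so that its density is at most $6/s_i$. We claim that each child $A'$ satisfies
\begin{equation}\label{ln:increment}
\E_\theta\left[(\Phi_j(A')-\Phi_j(A))_+\right]\le30\cdot2^{-g}\,\Phi_j(A)+6\cdot40^dc_0(1+g)^{-4}.
\end{equation}
We treat $A'=A\cap H_\theta$, where $H_\theta=\{z_\ell\le\theta\}$. The other child is handled in the same way, with the roles of $y_\ell$ and $y'_\ell$ exchanged. The dilation of $A'$ is $A^{(j)}\cap H_{\theta+\Delta}$, so a $j$-test box $R$ is fragile for $A'$ exactly when
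\[N(R\cap H_\theta\cap A)<k_j\le N(R\cap H_{\theta+\Delta}\cap A^{(j)}).\]
Let $F_R(t)=N(R\cap H_t\cap A^{(j)})$, which is nondecreasing in $t$. Every box that is fragile for $A'$ falls into one of three classes.

\emph{Class 1: $F_R(\theta)<k_j$.} Then $F_R(\theta)<k_j\le F_R(\theta+\Delta)$. For fixed $R$, monotonicity confines such $\theta$ to an interval of length $\Delta$. Moreover, $R$ must meet $A^{(j)}$, whose sides are at most $3s_i$. This confines each lower endpoint of $R$ to an interval of length $3s_i+5s_j\le8s_i$, so the test boxes that meet $A^{(j)}$ have measure at most $(40\cdot2^g)^d$. By Tonelli's theorem, the expected measure of this class is at most
\[(40\cdot2^g)^d\,\frac{6\Delta}{s_i}=6\cdot40^d\,2^{(d-1)g}\varepsilon_g=6\cdot40^dc_0(1+g)^{-4}.\]

\emph{Class 2: $F_R(\theta)\ge k_j$ and $\theta\ge y'_\ell$.} Here $R\subseteq H_\theta$, so $R$ is already fragile for $A$. For every $\theta$, this class has measure at most $\Phi_j(A)$.

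\emph{Class 3: $F_R(\theta)\ge k_j$ and $\theta<y'_\ell$.} Since $k_j>0$, we have $\theta>y_\ell$. Thus $R\cap H_\theta$ is the $j$-test box obtained from $R$ by replacing $y'_\ell$ with $\theta$, and it is fragile for $A$. In the integral over $(R,\theta)$, the variable $y'_\ell$ ranges over an interval of length at most $5s_j$. The other $2d$ variables are exactly the parameters of $R\cap H_\theta$. The expected measure of this class is therefore at most
\[5s_j\cdot\frac6{s_i}\cdot\Phi_j(A)=30\cdot2^{-g}\,\Phi_j(A).\]

The quantity $(\Phi_j(A')-\Phi_j(A))_+$ is at most the total measure of Classes 1 and 3, which proves \eqref{ln:increment}.

The increase permitted by \eqref{ln:admissible} is $8(1+g)^2$ times the right side of \eqref{ln:increment}. By Markov's inequality and a union bound over both children and all $g$, the threshold is inadmissible with probability at most
\[\sum_{g\ge0}\frac2{8(1+g)^2}=\frac{\pi^2}{24}<\frac12.\]
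This proves the first statement.

Now suppose all thresholds are admissible, and let $A$ have level $j$. The root equals its own dilation, so its fragility is zero. Iterate \eqref{ln:admissible} along the path to $A$. By \eqref{ln:levels}, each value of $g$ occurs at most $2d$ times, so
\[\Phi_j(A)\le c_0\cdot96d\cdot40^d\cdot\frac{\pi^2}6\prod_{g\ge0}\left(1+240(1+g)^22^{-g}\right)^{2d}.\]
The product converges. We choose $c_0(d)$ to make the right side less than $1$.

Suppose that $N(A)<k_j\le N(A^{(j)})$. Then every $j$-test box containing $A^{(j)}$ is fragile for $A$. The sides of $A^{(j)}$ are at most $3s_j$, so we obtain such a test box by placing each of its $2d$ faces anywhere within $s_j$ outside the corresponding face of $A^{(j)}$. These boxes have measure $1$, which contradicts $\Phi_j(A)<1$.
\end{proof}

\section{Proof of Theorem~\ref{tm:rates}}\label{sc:proof_rates}

\begin{proof}
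Let $h=n^{-1/(2\beta+\gamma)}$, so that $h^{2\beta}=n^{-\kappa_\infty}$, and let
\[p_j=\frac{k_js_j^{-\gamma}}n=(h/s_j)^{2\beta+\gamma}.\]
Write $V_j=V_j(X)$ and $\Psi_j=\Psi_j(X)$. Expectations below are over $\bX$ and $X$.

A binomial variable $S$ with positive mean satisfies $\E[1/(1+S)]\le1/\E[S]$ \cite[Lemma 4.1]{GKKW}. Markov's inequality then gives $\Prob[S<k]\le2k/\E[S]$ for $k\ge1$. Apply this to $S=N(B(X,vs_j))$ given $X$, and use Hypothesis~\ref{as:shift}. We obtain $\Prob[V_j>v]\le2c_\gamma p_jv^{-\gamma}$ for $0<v<1$. Since probabilities are at most $1$, it follows that
\begin{equation}\label{ln:tail}
\Prob[V_j\ge v]\lesssim p_j^\tau v^{-\tau\gamma}\qquad\text{for all }v,\tau\in(0,1].
\end{equation}

\emph{The term that does not depend on $M$.} Since $\beta\le1$, we can choose $\tau$ with $\kappa_\infty<\tau<1\wedge\frac2\gamma$. Integrating \eqref{ln:tail} gives $\E[V_j^2]\lesssim1\wedge p_j^\tau$. By Minkowski's inequality,
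\[\E\Big[\Big(\sum_js_j^\beta V_j\Big)^2\Big]^{1/2}\lesssim\sum_js_j^\beta\left(1\wedge(h/s_j)^{\tau(2\beta+\gamma)/2}\right)\lesssim h^\beta.\]
The last step holds because $\tau(2\beta+\gamma)/2>\beta$, so the terms decay geometrically on both sides of $s_j\approx h$. Together with Theorem~\ref{tm:pointwise}, this proves the bound for the median and accounts for the first term for $\hat f_M$.

\emph{The term divided by $M$.} It remains to show that
\begin{equation}\label{ln:goal}
\sum_js_j^{2\beta}\,\E[\Psi_j]\lesssim n^{-\kappa_\infty}+n^{-\kappa_1}\log^5n.
\end{equation}
For $\tau\in(0,1]$ with $\tau\gamma\ne1$, integrating \eqref{ln:tail} gives $\E[V_j\one_{V_j\ge\varepsilon}]\lesssim p_j^\tau(1+\varepsilon^{1-\tau\gamma})$. Substituting the definition of $\varepsilon_g$,
\begin{equation}\label{ln:psi}
\E[\Psi_j]\lesssim p_j^\tau\Big(1+\sum_{g=0}^j2^{g((d-1)\tau\gamma-d)}(1+g)^{4(\tau\gamma-1)}\Big).
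\end{equation}
Also $\Psi_j\le2$, so the levels with $s_j<h$ contribute $\lesssim h^{2\beta}$ to \eqref{ln:goal}.

Suppose first that $\frac1{2\beta}+\frac1d+\frac1\gamma>1$, which is equivalent to $(d-1)\kappa_\infty\gamma<d$. Choose $\tau\in(\kappa_\infty,1)$ with $\tau\gamma\ne1$ and $(d-1)\tau\gamma<d$. The sum in \eqref{ln:psi} is then bounded, and
\[\sum_{j:\,s_j\ge h}s_j^{2\beta}\,\E[\Psi_j]\lesssim\sum_{j:\,s_j\ge h}s_j^{2\beta}(h/s_j)^{\tau(2\beta+\gamma)}\lesssim h^{2\beta}.\]

Otherwise $\kappa_1\le\kappa_\infty$, $d\ge3$, and $\gamma>2$. Take $\tau=\kappa_1$, for which $1<\kappa_1\gamma\le1+2\beta/d\le5/3$. The definition of $\kappa_1$ gives
\[\lambda:=(d-1)\kappa_1\gamma-d=2\beta-\kappa_1(2\beta+\gamma)\ge0.\]
Hence $s_j^{2\beta}p_j^{\kappa_1}=n^{-\kappa_1}2^{-j\lambda}$, while the parenthesis in \eqref{ln:psi} is $\lesssim2^{j\lambda}(1+j)^{11/3}$. Each level therefore contributes $\lesssim n^{-\kappa_1}(1+j)^{11/3}$. The levels with $s_j\ge h$ have $j\lesssim\log n$, and \eqref{ln:goal} follows.
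\end{proof}

\section{Proof of Theorem~\ref{tm:lower}}\label{sc:proof_lower}

\begin{proof}
For a site $v$, let
\[W_m(v)=\sum_iw_{m,i}\one_{X_i=v},\qquad S_m(v)=\sum_iw_{m,i}Y_i\one_{X_i=v}.\]
Let $G=\{u:S_m(x_u)\le0\text{ for all }m\}$ index the probes whose own labels are misleading. A \emph{window} is a set of $K$ indices $u$ whose anchors are consecutive in some coordinate. There are at most $dQ$ windows.

\emph{Step 1: a likely event.} We show that the following hold with probability tending to $1$, uniformly over the forests in the theorem.
\begin{enumerate}
\item[(a)] $\frac23n\omega\le W_m(v)\le\frac43n\omega$ for all $m$ and all anchors and guards $v$.
\item[(b)] $|S_m(v)-f^*(v)W_m(v)|\le n^{-1/4}W_m(v)$ for all $m$ and all anchors and guards $v$.
\item[(c)] $S_m(x_u)\le\frac13bn\omega$ for all $m$ and $u$.
\item[(d)] $G$ meets every window.
\end{enumerate}
Since $M\le n$, all resampling weights are at most $\sqrt n$ with probability at least $1-1/n$. Condition on such weights. Each $W_m(v)$ is then a sum of independent variables in $[0,\sqrt n]$, with mean $n\nu(\{v\})$. By \eqref{ln:parameters},
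\[n\omega\ge b^2n\omega\gtrsim n^{3/5},\qquad n\delta^\gamma\le n^{2/5}.\]
For a given $m$ and site, Bernstein's inequality shows that (a) fails with probability at most $2\exp(-cn^{1/10})$, for a constant $c>0$. The same holds for the inequality $W_m(x_u)\le\frac13b^2n\omega$. A union bound handles all $m$ and all sites.

In model (I), (b) is trivial, and (c) follows from $S_m(x_u)\le W_m(x_u)/b$. If a window misses $G$, each of its $K$ probes has a training point with a nonzero label. A union bound over the $K$ distinct indices of these points gives probability at most $(n\delta^\gamma b^2)^K\le4^{-K}$. This proves (d).

In model (II), the weights equal $1$, so we drop the index $m$. By (a), the mean noise at an anchor or guard has conditional standard deviation $\lesssim n^{-3/10}$, which gives (b). The mean count $n\delta^\gamma\ge b^{-2}/8$ of a probe is at least a positive power of $n$. With probability tending to $1$, all probes therefore satisfy $W(x_u)\le2n\delta^\gamma\le b^{-2}$. Given such features, the sums $S(x_u)$ are independent Gaussians with mean $bW(x_u)$ and variance $W(x_u)$. With probability tending to $1$, they are all at most $(1+\log n)/b$, which gives (c). The mean of each is at most one standard deviation, so each is nonpositive with probability at least $0.15$. A window thus misses $G$ with probability at most $0.85^K\le n^{-3}$, which gives (d).

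Fix an outcome on which (a) to (d) hold, together with the resulting trees and the vector $(\alpha_m)$. Replace $S_m(v)$ by $f^*(v)W_m(v)$ at all anchors and guards. By (b), this changes the weighted mean of every box by at most $n^{-1/4}$. In Steps 2 and 3, ``mean'' refers to these modified means for a fixed $m$. We write $\tilde T_m$ and $\tilde f$ for the modified predictions.

\emph{Step 2: means of boxes.} Suppose a box $R$ contains sites of at least two clusters, and let $v\in R$ be an anchor or a probe. Some site $z\in R$ of another cluster has $|z_\ell-v_\ell|\ge s$ for some $\ell$. Since $R$ is a product of intervals, it contains one of the guards $v\pm se_\ell$. We can therefore match each anchor and probe in $R$ with a guard $v'\in R$ of its own.

For an anchor $v$, (a) gives $bW_m(v)\le\frac23b\,(W_m(v)+W_m(v'))$. For a probe $v$, (a) and (c) give $S_m(v)\le\frac12b\,W_m(v')$. Guards contribute zero to the sum of labels. Hence the mean of $R$ is at most $\frac23b$.

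Suppose instead that $R$ contains $x_u$ for some $u\in G$ and contains no site of another cluster. Only $a_u$ can contribute positively to its sum of labels. Its mean is at most $b$, and it is at most $0$ if $a_u\notin R$.

In summary, for $u\in G$, every box containing $x_u$ has mean at most $b$. The mean is at most $\frac23b$ if the box omits $a_u$ or meets another cluster.

\emph{Step 3: every tree fails at some probe.} Let $\mathcal S=\{a_u,x_u:u\in G\}$. By (d), $|G|\ge2$, and in each coordinate $\ell$, consecutive anchors indexed by $G$ are at most $K/(12Q)=\delta$ apart. Therefore
\begin{equation}\label{ln:cover}
\bigcup_{u\in G}\big[(a_u)_\ell,(x_u)_\ell\big)=\Big[\min_{z\in\mathcal S}z_\ell,\ \max_{z\in\mathcal S}z_\ell\Big).
\end{equation}
Consider the deepest node of tree $m$ that contains all of $\mathcal S$. If it is a leaf, let $u_m$ be any element of $G$. Otherwise its cut has points of $\mathcal S$ on both sides, and by \eqref{ln:cover} it separates $a_{u_m}$ from $x_{u_m}$ for some $u_m\in G$. In both cases, every node containing $x_{u_m}$ either contains all of $\mathcal S$ or omits $a_{u_m}$. Step 2 gives
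\[\tilde T_m(x_{u_m})\le\tfrac23b,\qquad\tilde T_m(x_u)\le b\quad\text{for all }u\in G.\]

\emph{Step 4: the errors cannot cancel.} Since $f^*(x_u)=b$, every $u\in G$ satisfies
\[f^*(x_u)-\tilde f(x_u)\ge\frac b3\sum_{m:\,u_m=u}\alpha_m.\]
Squaring and summing over $G$,
\[\|\tilde f-f^*\|_{L^2(\mu)}^2\ge\frac{b^2}{9Q}\sum_{u\in G}\Big(\sum_{m:\,u_m=u}\alpha_m\Big)^2\ge\frac{b^2}{9Q}\sum_{m=1}^M\alpha_m^2\ge\frac{b^2}{9QM}\gtrsim\frac{n^{-\kappa_1}}{M\log^2n}.\]
Because $M\le n^{\kappa_\infty-\kappa_1}$, the last expression is at least $n^{-2/5}/\log^2n$. The modification has size $\|\hat f-\tilde f\|_{L^2(\mu)}^2\le n^{-1/2}$, which is of smaller order. By the triangle inequality, $\hat f$ obeys the same lower bound, up to a constant, on an event of probability tending to $1$. Taking expectations completes the proof.
\end{proof}

\end{document}
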